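\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\bar u}
\newcommand{\bv}{\bar v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Partial smoothness from constant rank \\ almost everywhere}
\author{Claude}
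\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a $C^2$ manifold on which an objective function is $C^2$, Lewis and Liang showed that nondegenerate partial smoothness is a constant-rank property of the subdifferential graph. We show that no smoothness need be given in advance. For a convex function, or any prox-regular and subdifferentially continuous function, suppose that almost all nearby tangent planes to the graph have rank $m$, and that their slopes lie in $L^p$ with $p\ge (m-1)/2$. Then the function is partly smooth relative to an $m$-dimensional identifiable manifold, in the class $C^{1,\alpha}$ with $\alpha=(2p-m+1)/(2p+m+1)$. The threshold and the exponent are both sharp. For $p=\infty$ the converse holds, and the result extends to maximal monotone operators. For an arbitrary closed function on $\R^n$, at a regular subgradient, an $n$-dimensional $C^k$ graph of constant rank forces $C^{k+1}$ partial smoothness.
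\end{abstract}
\medskip

\noindent{\bf Key words:} partial smoothness, identifiable manifold, constant rank, prox-regularity, proximal mapping, monotone operator
\medskip

\noindent{\bf AMS Subject Classification:} 49J52, 49J53, 90C31, 47H05

\section{Introduction}
Iterative methods for minimizing a nonsmooth function $f$ on a Euclidean space $\U$ often settle, after finitely many steps, on a surface through the solution. Behind this behavior lies a property of the subdifferential. A set $M$ is {\em identifiable} for $\partial f$ at a point $\bu$ for a subgradient $\bv$ when
\[
\gph\partial f\subset M\times\U\quad\mbox{around }(\bu,\bv).
\]
The idea grew out of work on active constraints \cite{BM,Wright}. The usual way to verify it is through {\em partial smoothness} \cite{Lewis,HL}, which asks that $f$ be smooth along $M$ and sharp across it, together with a nondegeneracy condition on $\bv$. Drusvyatskiy and Lewis \cite{DL} showed that these conditions are also necessary, provided that $M$ and $f|_M$ are $C^2$.

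Lewis and Liang \cite{LL} recast the theory geometrically. They call a set-valued mapping partly smooth when its graph is a $C^1$ manifold on which the projection $(u,v)\mapsto u$ has constant rank. The local image of the projection is the ``active manifold''. Their main theorem \cite[Theorem 5.5]{LL} concerns a closed function $f$, subdifferentially continuous at $\bu$ for a regular subgradient $\bv$, and a given $C^2$ manifold $M$ on which $f$ agrees with a $C^2$ function $h$. It asserts the equivalence of four properties: partial smoothness of $\partial f$ with active manifold $M$, identifiability of $M$, nondegenerate partial smoothness of $f$, and the local formula
\begin{equation}\label{normalform}
\gph\partial f=\gph(\nabla h+N_M)\quad\mbox{around }(\bu,\bv).
\end{equation}

Smoothness is thus assumed twice, for the pair $(M,f|_M)$ and for the graph. Our purpose is to deduce it from the rank. Consider the function $f(x,y)=|x|+(\max\{y,0\})^2$, for which the $y$-axis is identifiable at the origin for the subgradient zero. The restriction of $f$ to that axis is not $C^2$, and the graph of $\partial f$ has a crease. Near the origin, however, the graph has tangent planes almost everywhere, all with one-dimensional projections and bounded slopes.

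Tangent planes exist almost everywhere for every closed convex function \cite{Minty}, and locally for every prox-regular, subdifferentially continuous function \cite{PR}. Our main result, Theorem \ref{main}, applies to all such functions. If almost all nearby tangent planes have $m$-dimensional projections, and their slopes lie in $L^p$ with $p\ge(m-1)/2$, then there exists an $m$-dimensional manifold $M$ for which identifiability, nondegenerate partial smoothness and formula (\ref{normalform}) all hold. The manifold and the function $h$ are of class $C^{1,\alpha}$, where
\begin{equation}\label{alpha}
\alpha=\frac{2p-m+1}{2p+m+1}\qquad(\alpha=1\mbox{ when }p=\infty).
\end{equation}
Neither the threshold nor the exponent can be improved, and the case $p=\infty$ is an exact characterization. For convex $f$, the hypothesis says that the Jacobian of $\prox_f$ has rank $m$ almost everywhere near $\bu+\bv$, and that the reciprocal of its least nonzero eigenvalue lies in $L^p$.

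When the graph is smooth we can dispense with prox-regularity and subdifferential continuity as well. Theorem \ref{smooth} shows, for any closed function, that a $C^k$ graph of constant rank and dimension at most $\dim\U$ has the form (\ref{normalform}), with $M$ and $h$ of class $C^{k+1}$. At a regular subgradient, all the remaining hypotheses of \cite[Theorem 5.5]{LL} then become conclusions.

Earlier work on partial smoothness starts from a given manifold. Drusvyatskiy and Lewis relate identifiability of a $C^2$ manifold in a set to smoothness and constant rank of the metric projection \cite[Proposition 9.7]{DL}. Lewis and Wylie \cite{LW} pass from $C^{k+1}$ partly smooth functions to $C^k$ partly smooth subdifferentials. Hang and Sarabi \cite{HS} show that nondegenerate $C^2$ partial smoothness implies strict twice epi-differentiability, but not conversely. Qin and Liang \cite{QL} study operators that are partly smooth along a manifold, and Wu, Lee and Xie \cite{WLX} derive identifiability from $C^1$ partial smoothness. Results that produce a manifold from a {\em smooth} metric projection are due to Fitzpatrick and Phelps \cite{FP} and to Poly and Raby \cite{PolyRaby}; see also \cite{Salas}. Our proof draws on two further ideas. One is that functions with degenerate Hessians are affine along flats \cite{HN,JP}. The other, familiar for the Monge--Amp\`ere equation \cite{CM}, is to bound the dimension of a contact set by integrating the Hessian over thin convex sets around it.

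The rank condition makes sense for mappings that are not subdifferentials. We prove the case $p=\infty$ for all maximal monotone operators, including saddlepoint operators, and close with examples showing that the hypotheses are sharp.

\section{Manifolds}\label{manifolds}
Throughout, $n=\dim\U$, the open ball of radius $\delta$ about the origin is $B_\delta$, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. A relation between sets holds {\em around} a point when it holds after intersecting them with some neighborhood of that point. Functions take values in $\R\cup\{+\infty\}$, and ``closed'' means lower semicontinuous. We write $\hat\partial f$ and $\partial f$ for the regular and limiting subdifferentials, as in \cite{RW}. We often use {\em invariance of domain}: a continuous injection between topological manifolds of the same dimension is an open map.

The symbol $\cC$ stands for one of the classes $C^{1,\alpha}$ (for $0\le\alpha\le1$, with $C^{1,0}=C^1$) or $C^k$ (for $2\le k\le\infty$). A set $M\subset\U$ is an $m$-dimensional {\em $\cC$ manifold around} $\bu$ when there exist an $m$-dimensional subspace $E$, an open neighborhood $X$ of zero in $E$, and a map $\theta\colon X\to E^\perp$ of class $\cC$ with $\theta(0)=0$, such that
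\begin{equation}\label{chart}
M=H(X)\ \mbox{ around }\bu,\qquad\mbox{where } H(x)=\bu+x+\theta(x).
\end{equation}
Since our statements are local, we may take $M=H(X)$. A map on $M$ has the smoothness of its composition with $H$. A function of class $\cC$ on $M$ extends to one on a neighborhood of $\bu$, constant in the directions $E^\perp$. The normal spaces are
\[
N_M\big(H(x)\big)=\{q-\nabla\theta(x)^*q : q\in E^\perp\}.
\]
Given a continuous map $F\colon M\to\U$, we regard $F+N_M$ as a set-valued mapping with empty values outside $M$. Its graph is parametrized by
\begin{equation}\label{bundle}
\Gamma(x,q)=\big(H(x),\,F(H(x))+q-\nabla\theta(x)^*q\big)\qquad(x\in X,~q\in E^\perp).
\end{equation}
A mapping is {\em hypomonotone} around a point of its graph when, for some $r\ge0$, all nearby points $(u,v)$ and $(u',v')$ of the graph satisfy $\ip{v-v'}{u-u'}\ge-r|u-u'|^2$.

\begin{lem}[Normal bundle]\label{bundlelem}
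The map $\Gamma$ is a homeomorphism onto the locally closed set $\gph(F+N_M)$. If $M$ is $C^{1,1}$ and $F$ is Lipschitz, then $\Gamma$ is locally bi-Lipschitz and $F+N_M$ is hypomonotone around each point of its graph. If $M$ is $C^{k+1}$ and $F$ is $C^k$, with $k\ge1$, then $\Gamma$ is a $C^k$ embedding.
\end{lem}

\begin{proof}
The formulas $x=\Pi_E(u-\bu)$ and $q=\Pi_{E^\perp}\big(v-F(H(x))\big)$ define a left inverse of $\Gamma$ on an open set containing the graph. It is continuous, Lipschitz, or $C^k$ in the respective cases. Hypomonotonicity follows from the Taylor estimate $|\ip{b}{u'-u}|\le C|b|\,|u'-u|^2$, valid for nearby points $u,u'$ of a $C^{1,1}$ manifold and $b\in N_M(u)$.
\end{proof}

We also need a standard converse to Taylor's theorem.

\begin{lem}\label{taylor}
Let $0<\alpha\le1$, and let $\theta$ be differentiable near zero. If the remainder $\mathcal R(x,x')=\theta(x')-\theta(x)-\nabla\theta(x)(x'-x)$ satisfies $|\mathcal R(x,x')|\le C|x'-x|^{1+\alpha}$ for all small $x,x'$, then $\theta$ is $C^{1,\alpha}$ near zero.
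\end{lem}

\begin{proof}
Apply the identity
\[
\big(\nabla\theta(x')-\nabla\theta(x)\big)w=\mathcal R(x,x'+w)-\mathcal R(x,x')-\mathcal R(x',x'+w)
\]
to all vectors $w$ of length $|x'-x|$.
\end{proof}

\section{Mappings of constant rank}
Consider a mapping $\Phi\colon\U\tto\U$ and a point $(\bu,\bv)$ in its graph, and write $\proj(u,v)=u$. Following \cite{LL,LW}, we call $\Phi$ {\em $C^k$ partly smooth} at $\bu$ for $\bv$ when, around $(\bu,\bv)$, its graph is a $C^k$ manifold on which $\proj$ has constant rank. Its {\em dimension} is that of the graph. Its {\em active manifold} is the projection of a small neighborhood of $(\bu,\bv)$ in the graph. This manifold is identifiable, a term that we use for $\Phi$ just as for $\partial f$.

To handle nonsmooth graphs, we define the {\em rank} of a subspace $L\subset\U\times\U$ to be $\dim(\proj L)$, and its {\em slope} to be
\[
\kappa(L)=\max_{w\in\proj L,\ |w|\le1}\ \min\{|b| : (w,b)\in L\}.
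\]
Suppose that $\gph\Phi$ is a {\em Lipschitz manifold} around $(\bu,\bv)$, so that a neighborhood of this point in the graph is a bi-Lipschitz image of an open subset of some $\R^d$. Wherever the parametrization is differentiable, the tangent cone to the graph is the range of its derivative. By Rademacher's theorem the graph therefore has a tangent plane almost everywhere, with respect to $d$-dimensional Hausdorff measure. Such planes also underlie the generalized derivatives of \cite{GO}.

\begin{defn}[Constant rank]\label{rankdef}
For $0\le p\le\infty$, the mapping $\Phi$ has {\em $L^p$ constant rank $m$} at $\bu$ for $\bv$ when its graph is a Lipschitz manifold around $(\bu,\bv)$ and, on some neighborhood of that point in the graph, almost every tangent plane has rank $m$ and the slope of the tangent plane is an $L^p$ function. For $p=0$ the slope is unrestricted.
\end{defn}

For smooth graphs, the case $p=\infty$ is exactly the definition of \cite{LL}.

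\begin{prop}\label{consistent}
A mapping whose graph is a $C^1$ manifold around $(\bu,\bv)$ is $C^1$ partly smooth at $\bu$ for $\bv$ if and only if it has $L^\infty$ constant rank there. Furthermore, if $M$ is an $m$-dimensional $C^{1,1}$ manifold and $F\colon M\to\U$ is Lipschitz, then $F+N_M$ has $L^\infty$ constant rank $m$ at each point of its graph.
\end{prop}

\begin{proof}
On a $C^1$ graph, the singular values $s_1\ge s_2\ge\cdots$ of $\proj$ restricted to the tangent plane vary continuously. A plane of rank $m\ge1$ has $s_m^{-2}=1+\kappa^2$, and a plane of rank zero has $\kappa=0$. Constant rank thus gives locally bounded slope. Conversely, if $s_m$ is bounded away from zero and the later singular values vanish on a dense set, the same is true everywhere.

For the second claim, consider a point where the map (\ref{bundle}) is differentiable. The tangent plane projects onto the range of $\nabla H(x)$. Each vector $\nabla H(x)\xi$ is the projection of $\nabla\Gamma(x,q)(\xi,0)$, whose norm is at most $C|\xi|\le C|\nabla H(x)\xi|$, with $C$ a local Lipschitz constant for $\Gamma$.
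\end{proof}

We compute in the coordinates introduced by Minty \cite{Minty}. Call $P\colon B_R\to\U$ a {\em Minty map} for $\Phi$ at $(\bu,\bv)$ when $P(0)=0$, the map is firmly nonexpansive,
\begin{equation}\label{firm}
\ip{P(z)-P(z')}{z-z'}\ge|P(z)-P(z')|^2\qquad(z,z'\in B_R),
\end{equation}
and, for some $r\ge0$,
\[
\gph\Phi=\big\{\big(\bu+P(z),\,\bv+z-rP(z)\big) : z\in B_R\big\}\quad\mbox{around }(\bu,\bv).
\]
For example, every maximal monotone operator has the Minty map
\begin{equation}\label{resolvent}
P(z)=(I+\Phi)^{-1}(\bu+\bv+z)-\bu,
\end{equation}
with $r=1$. We denote the least nonzero singular value of $\nabla P(z)$ by $\sigma(z)$, setting $1/\sigma(z)=0$ if $\nabla P(z)=0$.

\begin{lem}\label{translate}
A mapping with a Minty map $P$ at $(\bu,\bv)$ has $L^p$ constant rank $m$ there if and only if, on some ball about zero, $\nabla P$ has rank $m$ almost everywhere and $1/\sigma\in L^p$.
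\end{lem}

\begin{proof}
The parametrization of the graph by $z$ is bi-Lipschitz, with inverse $z=v-\bv+r(u-\bu)$, so it preserves null sets and integrability. Where $A=\nabla P(z)$ exists, the tangent plane is $L=\{(Aw,w-rAw):w\in\U\}$. It has the same rank as $A$, and the triangle inequality gives $|\kappa(L)-1/\sigma(z)|\le r$.
\end{proof}

A closed function $f$ is {\em prox-regular} at $\bu$ for $\bv\in\partial f(\bu)$ when, for some $r\ge0$,
\begin{equation}\label{proxreg}
f(u')\ge f(u)+\ip{v}{u'-u}-\frac r2|u'-u|^2
\end{equation}
for all $u'$ near $\bu$ and all $(u,v)\in\gph\partial f$ near $(\bu,\bv)$ with $f(u)$ near $f(\bu)$. It is {\em subdifferentially continuous} there when $f(u)\to f(\bu)$ as $(u,v)\to(\bu,\bv)$ in the graph. When both properties hold, the proviso on $f(u)$ is redundant, and in particular all nearby subgradients are regular.

The next lemma is essentially known \cite{PR,Rock19}. We include a proof because we need subdifferential continuity as a conclusion.

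\begin{lem}[Minty coordinates]\label{minty}
A closed function $f$ is prox-regular and subdifferentially continuous at $\bu$ for $\bv\in\partial f(\bu)$ if and only if $\bv\in\hat\partial f(\bu)$ and $\partial f$ is hypomonotone around $(\bu,\bv)$. In that case $\partial f$ has a Minty map at $(\bu,\bv)$ that is the gradient of a convex function.
\end{lem}

\begin{proof}
Necessity follows from (\ref{proxreg}). For sufficiency, we may assume $\bu=\bv=0$ and $f(0)=0$. Choose $r$ and $\epsilon>0$ so that the function $g=f+\frac r2|\cdot|^2$ satisfies
\begin{equation}\label{strong}
\ip{z-z'}{u-u'}\ge|u-u'|^2\quad\mbox{for }(u,z),(u',z')\in\gph\partial g\cap(B_\epsilon\times B_\epsilon).
\end{equation}
Since $0\in\hat\partial g(0)$, there exists $\delta\in(0,\epsilon/2)$ with $g(u)\ge-\epsilon|u|/8$ for $|u|\le2\delta$. Define $\pi(u)=\frac{\epsilon}{2\delta}(\max\{|u|-\delta,0\})^2$, and let $u$ minimize $g+\pi$ over the closed ball of radius $2\delta$. This function vanishes at zero and is positive on the boundary, so $u$ is interior. Hence $z=-\nabla\pi(u)$ lies in $\partial g(u)\cap B_\epsilon$. Since $\ip zu\le0$, inequality (\ref{strong}) forces $u=0$. Consequently $g(u)>0$ whenever $0<|u|\le\delta$.

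By lower semicontinuity, there exists $R\in(0,\epsilon)$ with $g(u)\ge R\delta$ for $|u|=\delta$. Consider the finite convex function
\begin{equation}\label{conj}
\varphi(z)=\max_{|u|\le\delta}\{\ip zu-g(u)\}.
\end{equation}
For $z\in B_R$, every maximizer $u$ is interior, so $z\in\partial g(u)$. By (\ref{strong}), at most one point $u\in B_\epsilon$ has this property. Denoting it by $P(z)$, we obtain a Minty map for $\partial f$. As a continuous selection of $\partial\varphi$, it equals $\nabla\varphi$. Continuity of $g(P(z))=\ip z{P(z)}-\varphi(z)$ gives subdifferential continuity, and the maximality of $P(z)$ in (\ref{conj}) is inequality (\ref{proxreg}).
\end{proof}

\section{Representations of constant-rank mappings}\label{reps}
Throughout this section $P\colon B_{4\rho}\to\U$ is firmly nonexpansive, $P(0)=0$, and $\nabla P$ has rank $m\ge1$ almost everywhere. We show that the fibers of $P$ contain flats of dimension $n-m$, that integrability of $1/\sigma$ prevents them from being larger, and that these flats are then the normal spaces of a manifold.

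For gradient maps, results like the following appear in \cite{HN,JP}. Monotonicity allows a short proof that needs no potential.

\begin{lem}[Flats]\label{flats}
For every $z\in B_{4\rho}$ there exists a subspace $N(z)$ of dimension $n-m$ such that $P$ is constant on $(z+N(z))\cap B_{4\rho}$.
\end{lem}

\begin{proof}
The set of points $z$ with this property is closed in $B_{4\rho}$, by continuity of $P$ and compactness of the Grassmannian. We may therefore assume that $\nabla P(z)$ exists and has rank $m$. Let $N$ be its null space, and put $\Delta(w)=P(z+w)-P(z)$.

We have $\ip{\Delta(w)}{w}\ge0$ whenever $z+w\in B_{4\rho}$. If equality holds, then the nondecreasing function $t\mapsto\ip{\Delta(tw)}{w}$ vanishes on $[0,1]$, so $\Delta(tw)=0$ there by (\ref{firm}). Thus
\begin{equation}\label{equality}
\ip{\Delta(w)}{w}=0\quad\Rightarrow\quad\Delta(w)=0\ \mbox{ and }\ w\in N.
\end{equation}

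Suppose that some $e\in N$ satisfies $z+e\in B_{4\rho}$ and $\Delta(e)\ne0$. In the $(m+1)$-dimensional space $S=N^\perp\oplus\R e$, consider the cylinder
\[
Z=\{x+te : x\in N^\perp,~|x|\le\eta,~-\eta\le t\le1\},
\]
with $\eta>0$ so small that $z+Z\subset B_{4\rho}$. Its boundary $\bd Z$, relative to $S$, meets $N$ only at $e$ and $-\eta e$. By (\ref{equality}), the function $\ip{\Delta(w)}{w}$ is positive on the compact set $\{w\in\bd Z:\ip ew\ge0\}$. Since it is nonnegative on the rest of the boundary, for some small $\tau>0$ we have
\[
\ip{\Delta(w)-\tau e}{w}>0\quad\mbox{for all }w\in\bd Z.
\]

For small $a\in\U$, define a Lipschitz map $\Psi_a\colon Z\to S$ by $\Psi_a(w)=\Pi_S\Delta(a+w)$. By compactness, $\ip{\Psi_a(w)-y}{w}>0$ on $\bd Z$ for all small $a$ and all $y\in S$ near $\tau e$. The linear homotopy from $\Psi_a-y$ to the identity then has no zero on $\bd Z$. As the origin is interior to $Z$, the Brouwer degree is one, so $y\in\Psi_a(Z)$. Hence $\Psi_a(Z)$ has positive measure in $S$ for every small $a$. On the other hand, Fubini's theorem shows that, for almost every small $a$, the derivative of $\Psi_a$ has rank at most $m$ almost everywhere in $Z$. By the area formula, $\Psi_a(Z)$ then has measure zero. This contradiction shows that $N(z)=N$ has the required property.
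\end{proof}

We fix such a subspace $N(z)$ for each $z$. The next estimate is the source of both the threshold and the exponent (\ref{alpha}).

\begin{lem}[Growth across flats]\label{growth}
Suppose that $P=\nabla\varphi$ for a convex function $\varphi$, and that $1/\sigma\in L^p(B_{4\rho})$ with $(m-1)/2\le p\le\infty$. Consider points $z,z'\in B_\rho$ for which $\ell=\dist(z'-z,N(z))$ is positive. Then $P(z')\ne P(z)$. If $p>(m-1)/2$, then moreover
\[
\ip{P(z')-P(z)}{z'-z}\ge c\,\ell^{\,1+1/\alpha},
\]
where $\alpha$ is given by (\ref{alpha}) and the constant $c>0$ is independent of $z$ and $z'$.
\end{lem}

\begin{proof}
On $B_{3\rho}$, the convex function $\psi(w)=\varphi(z+w)-\varphi(z)-\ip{P(z)}{w}$ satisfies $0\le\psi(w)\le\frac12|w|^2$ and vanishes along $N(z)$. Write $z'-z=b+\ell e_1$, where $b\in N(z)$ and $e_1$ is a unit vector orthogonal to $N(z)$. Put $\gamma_0=\psi(\ell e_1/2)$. Since $\psi(-b)=0$, convexity gives
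\begin{equation}\label{reduce}
2\gamma_0\le\psi(z'-z)\le\ip{P(z')-P(z)}{z'-z}.
\end{equation}
It therefore suffices to bound $\gamma_0$ below. Since $\ell<2\rho$, we know $\gamma_0<\rho^2$. Fix any $\gamma\in(\gamma_0,\rho^2]$.

Extend $e_1$ to an orthonormal basis of $\U$ in which $e_{m+1},\ldots,e_n$ span $N(z)$, and define lengths
\[
a_1=\ell/2,\qquad a_i=\sqrt\gamma\quad(1<i\le m),\qquad a_i=\rho\quad(i>m).
\]
Then $\psi(a_ie_i)\le\gamma$ for every $i$. Hence $0\le\psi\le\gamma$ on the convex hull of these points and the origin, and so on the box $\prod_i[0,a_i/n]$. The smaller box $K=\prod_i[a_i/(3n),2a_i/(3n)]$ has volume
\[
|K|=\tfrac12(3n)^{-n}\rho^{n-m}\,\ell\,\gamma^{(m-1)/2}.
\]

Consider a convex $C^{1,1}$ function on an interval of length $\lambda$, with values in $[0,\gamma]$. On the middle third of the interval its derivative is at most $3\gamma/\lambda$ in absolute value, so the mean of its second derivative there is at most $18\gamma/\lambda^2$. Applying this bound along lines parallel to $e_i$ shows that the mean of $\partial_{ii}\psi$ over $K$ is at most $18n^2\gamma/a_i^2$.

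Let $J=\{1\}\cup\{m+1,\ldots,n\}$, so $a_i\ge\ell/2$ for $i\in J$. For almost every $w\in K$, the Hessian $\nabla^2\psi(w)=\nabla P(z+w)$ is symmetric and positive semidefinite, of rank $m$. Its range shares a unit vector with the $(n-m+1)$-dimensional span of $\{e_i:i\in J\}$. The quadratic form is at least $\sigma(z+w)$ at that vector, and hence so is its trace $\sum_{i\in J}\partial_{ii}\psi(w)$ on the span. We deduce
\begin{equation}\label{mean}
\frac1{|K|}\int_{z+K}\sigma\ \le\ \frac{72n^3\gamma}{\ell^2}.
\end{equation}
For $0<p<\infty$, Jensen's inequality now yields
\begin{equation}\label{jensen}
\int_{z+K}\sigma^{-p}\ \ge\ c'\,\ell^{\,2p+1}\,\gamma^{(m-1)/2-p},
\end{equation}
where $c'>0$ depends only on $n,m,p$ and $\rho$.

We let $\gamma\downarrow\gamma_0$. If $p=\infty$, then (\ref{mean}) gives $\gamma_0\ge c\ell^2$. If $(m-1)/2<p<\infty$, then the left side of (\ref{jensen}) is at most the integral over $B_{4\rho}$, so $\gamma_0\ge c\ell^\beta$ with
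\[
\beta=\frac{2p+1}{p-(m-1)/2}=1+\frac1\alpha.
\]
Finally, suppose that $p=(m-1)/2$ and $\gamma_0=0$. If $m\ge2$, then $|K|\to0$ while the right side of (\ref{jensen}) is a positive constant, contradicting the integrability of $\sigma^{-p}$. If $m=1$, then $K$ does not depend on $\gamma$, and (\ref{mean}) contradicts the positivity of $\sigma$. Thus $\gamma_0>0$ in every case, and (\ref{reduce}) completes the proof.
\end{proof}

We no longer assume that $P$ is a gradient. We say that it has {\em flat fibers} when
\[
z,z'\in B_\rho\ \mbox{ and }\ P(z')=P(z)\quad\Rightarrow\quad z'-z\in N(z).
\]
In that case $N(\cdot)$ is continuous on $B_\rho$. Indeed, if $z_j\to z\in B_\rho$ and $N(z_j)\to N'$, then $P$ is constant on $(z+N')\cap B_{4\rho}$, so $N'\subset N(z)$, and the dimensions agree. Setting $E=N(0)^\perp$, we can therefore fix $\delta\in(0,\rho/8]$ with $\|\Pi_{N(z)}-\Pi_{N(0)}\|\le\frac14$ for $z\in B_\delta$. For such $z$ we have
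\begin{equation}\label{angles}
\dist(e,N(z))\ge\tfrac34|e|\quad(e\in E),\qquad|\Pi_{N(z)}y|\ge\tfrac34|y|\quad(y\in E^\perp).
\end{equation}

\begin{thm}[Normal representation]\label{representation}
Suppose that $P$ has flat fibers and is a Minty map for $\Phi$ at $(\bu,\bv)$. Then there exist an $m$-dimensional $C^1$ manifold $M$ around $\bu$ and a continuous map $F\colon M\to\U$, with $F(\bu)=\bv$, such that
\[
\gph\Phi=\gph(F+N_M)\quad\mbox{around }(\bu,\bv).
\]
If in addition, for some $c>0$ and $\alpha\in(0,1]$,
\begin{equation}\label{slice}
\ip{P(z')-P(z)}{z'-z}\ge c|z'-z|^{1+1/\alpha}\quad\mbox{for all }z,z'\in E\cap B_\delta,
\end{equation}
then $M$ is $C^{1,\alpha}$ and $F$ is $\alpha$-H\"older around $\bu$.
\end{thm}

\begin{proof}
Assume $\bu=\bv=0$. Take $z,z'\in B_\delta$, and write $u=P(z)$ and $u'=P(z')$. Every $b\in N(z)$ with $|b|\le\rho$ satisfies $P(z+b)=u$, and so $\ip{u'-u}{z'-z-b}\ge0$. Maximizing over $b$ gives
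\begin{equation}\label{normalpart}
|\Pi_{N(z)}(u'-u)|\le\frac1\rho|z'-z|\,|u'-u|.
\end{equation}
By the choice of $\delta$, it follows that $|\Pi_{N(0)}(u'-u)|\le\frac12|u'-u|$, and hence
\begin{equation}\label{injective}
|u'-u|\le2|\Pi_E(u'-u)|.
\end{equation}
Thus $\Pi_E$ is injective on $P(B_\delta)$. Furthermore $P$ is injective on $E\cap B_\delta$, by (\ref{angles}) and flatness of the fibers. By invariance of domain, $\Pi_E\circ P$ maps $E\cap B_\delta$ homeomorphically onto an open neighborhood $X$ of zero in $E$. Denote the inverse by $\zeta$, and define
\[
H(x)=P(\zeta(x))=x+\theta(x),\qquad M=H(X),
\]
so that $\theta$ takes values in $E^\perp$.

For $x,x'\in X$, let $z=\zeta(x)$ and $z'=\zeta(x')$. By (\ref{angles}), the $m$-dimensional space $N(z)^\perp$ meets $E^\perp$ only at zero. It is therefore the graph of a linear map $A(x)\colon E\to E^\perp$, which depends continuously on $x$. The vector $y=\theta(x')-\theta(x)-A(x)(x'-x)$ lies in $E^\perp$ and differs from $H(x')-H(x)$ by an element of $N(z)^\perp$. Combining (\ref{angles}), (\ref{normalpart}) and (\ref{injective}), we obtain
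\begin{equation}\label{remainder}
|\theta(x')-\theta(x)-A(x)(x'-x)|\le\frac8{3\rho}|\zeta(x')-\zeta(x)|\,|x'-x|.
\end{equation}
Hence $\theta$ is $C^1$, with $\nabla\theta=A$, and $N_M(H(x))=N(\zeta(x))$.

For any small $z\in\U$, the point $x=\Pi_EP(z)$ lies in $X$, and (\ref{injective}) shows $P(z)=H(x)$. Flatness of the fibers then gives $z\in\zeta(x)+N_M(H(x))$. Conversely, for any $x\in X$, every small $z\in\zeta(x)+N_M(H(x))$ satisfies $P(z)=H(x)$, by Lemma \ref{flats}. The representation of $\Phi$ follows, with $F(H(x))=\zeta(x)-rH(x)$.

Finally, (\ref{slice}) and (\ref{injective}) imply $|\zeta(x')-\zeta(x)|\le(2|x'-x|/c)^\alpha$. In that case $F$ is $\alpha$-H\"older, and $\theta$ is $C^{1,\alpha}$ by (\ref{remainder}) and Lemma \ref{taylor}.
\end{proof}

\section{Subdifferentials and partial smoothness}
We use the directional form of partial smoothness from \cite{DL,LL}, allowing any smoothness class.

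\begin{defn}
A closed function $f$ is {\em $\cC$ partly smooth at $\bu$ for $\bv\in\partial f(\bu)$ with respect to} a set $M$ when the following conditions hold.
\begin{itemize}
\item The function $f$ is prox-regular at $\bu$ for $\bv$.
\item Around $\bu$, the set $M$ is a $\cC$ manifold and $f|_M$ is of class $\cC$.
\item The affine span of $\hat\partial f(\bu)$ is a translate of $N_M(\bu)$.
\item Relative to $M$, the mapping $\partial f(\cdot)\cap W$ is inner semicontinuous at $\bu$, for some neighborhood $W$ of $\bv$.
\end{itemize}
\end{defn}

We first recover the restriction $f|_M$ from a selection of subgradients.

\begin{lem}\label{restrict}
Let a closed function $f$ be prox-regular and subdifferentially continuous at $\bu$ for $\bv$, and let $M$ be a $C^1$ manifold, described by (\ref{chart}). Suppose that $F\colon M\to\U$ is continuous, with $F(\bu)=\bv$ and $F(u)\in\partial f(u)$ for $u\in M$ near $\bu$. Then $f\circ H$ is differentiable near zero, with gradient $\nabla H(x)^*F(H(x))$.
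\end{lem}

\begin{proof}
For $u,u'\in M$ near $\bu$, two applications of (\ref{proxreg}) give
\[
|f(u')-f(u)-\ip{F(u)}{u'-u}|\le|F(u')-F(u)|\,|u'-u|+\frac r2|u'-u|^2,
\]
and the right side is $o(|u'-u|)$ as $u'\to u$.
\end{proof}

Next we compare the properties of a given manifold. For $\cC=C^2$ and subdifferentially continuous $f$, the following result is \cite[Proposition 10.12]{DL}. For $\cC=C^1$, identifiability is derived from partial smoothness in \cite[Lemma 3.5]{WLX}. Invariance of domain handles all the classes together.

\begin{prop}\label{equiv}
Consider a closed function $f$, a regular subgradient $\bv\in\hat\partial f(\bu)$, and a $\cC$ manifold $M$ around $\bu$. If $\cC=C^{1,\alpha}$ with $\alpha<1$, assume also that $\partial f$ is hypomonotone around $(\bu,\bv)$. Then the following properties are equivalent.
\begin{enumerate}
\item[{\rm(a)}] The restriction $f|_M$ is of class $\cC$ around $\bu$, and $M$ is identifiable for $\partial f$ at $\bu$ for $\bv$.
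\item[{\rm(b)}] At $\bu$ for $\bv$, the function $f$ is subdifferentially continuous and $\cC$ partly smooth with respect to $M$, and $\bv\in\ri\hat\partial f(\bu)$.
\item[{\rm(c)}] For some function $h$ of class $\cC$ near $\bu$, we have $\gph\partial f=\gph(\nabla h+N_M)$ around $(\bu,\bv)$.
\end{enumerate}
\end{prop}

\begin{proof}
Given $h$, write $\Lambda=\gph(\nabla h+N_M)$. If $h$ extends $f|_M$, then the definition of a regular subgradient shows
\begin{equation}\label{regular}
\hat\partial f(u)\subset\nabla h(u)+N_M(u)\quad\mbox{for }u\in M\mbox{ near }\bu.
\end{equation}

(a) $\Rightarrow$ (c). Let $h$ be a $\cC$ extension of $f|_M$. Each point of $\gph\partial f$ near $(\bu,\bv)$ is a limit of points of $\gph\hat\partial f$. These lie in $\Lambda$, by identifiability and (\ref{regular}). Since $\Lambda$ is locally closed,
\begin{equation}\label{contained}
\gph\partial f\subset\Lambda\quad\mbox{around }(\bu,\bv).
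\end{equation}
Now $\partial f$ is hypomonotone, either by assumption or by Lemma \ref{bundlelem}. By Lemmas \ref{bundlelem} and \ref{minty}, both sides of (\ref{contained}) are $n$-dimensional topological manifolds around $(\bu,\bv)$, so invariance of domain gives equality.

(c) $\Rightarrow$ (a) and (b). Again $\partial f$ is hypomonotone, so $f$ is prox-regular and subdifferentially continuous by Lemma \ref{minty}. For each $v\in\partial f(\bu)$ in a small open ball $W$ about $\bv$, the map
\[
F_v(u)=\nabla h(u)+\Pi_{N_M(u)}\big(v-\nabla h(\bu)\big)
\]
is a continuous selection of $\partial f(\cdot)\cap W$ on $M$ near $\bu$, with $F_v(\bu)=v$. This proves inner semicontinuity. Lemma \ref{restrict}, applied to $F_{\bv}$, shows that $f-h$ is constant on $M$ near $\bu$, and (a) follows. By (\ref{regular}), the set $\hat\partial f(\bu)$ lies in the affine space $\bv+N_M(\bu)$. By (c) and (\ref{proxreg}), it contains a neighborhood of $\bv$ in that space. Hence (b) holds.

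(b) $\Rightarrow$ (c). Let $h$ be a $\cC$ extension of $f|_M$, and let $d=\dim N_M(\bu)$. Choose affinely independent points $v_0,\ldots,v_d\in\hat\partial f(\bu)$, close to $\bv$ and with barycenter $\bv$. Consider any sequence $(u_j,w_j)\to(\bu,\bv)$ in $\Lambda$. Inner semicontinuity provides subgradients $v_{ij}\in\partial f(u_j)$ converging to $v_i$. For large $j$ these are regular, by (\ref{proxreg}), and affinely independent. By (\ref{regular}) their affine span is $\nabla h(u_j)+N_M(u_j)$, which contains $w_j$. The barycentric coordinates of $w_j$ converge to $1/(d+1)$, so eventually $w_j$ lies in the convex set $\hat\partial f(u_j)$. Thus $\Lambda\subset\gph\partial f$ around $(\bu,\bv)$, and invariance of domain gives equality as before.
\end{proof}

We can now prove the main result. Its hypotheses mention no active manifold and no smoothness of the graph.

\begin{thm}[Constant rank implies partial smoothness]\label{main}
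Consider a closed function $f$ that is prox-regular and subdifferentially continuous at $\bu$ for $\bv\in\partial f(\bu)$. Suppose that $\partial f$ has $L^p$ constant rank $m$ at $\bu$ for $\bv$, where $0\le p\le\infty$ and
\[
p\ge\frac{m-1}2.
\]
Then there exists an $m$-dimensional $C^{1,\alpha}$ manifold $M$ around $\bu$ for which properties {\rm(a)}, {\rm(b)} and {\rm(c)} of Proposition \ref{equiv} hold with $\cC=C^{1,\alpha}$, where
\[
\alpha=\frac{2p-m+1}{2p+m+1}\qquad(\alpha=1\mbox{ when }p=\infty).
\]
Conversely, if these properties hold with $\cC=C^{1,1}$ for an $m$-dimensional $C^{1,1}$ manifold, then $\partial f$ has $L^\infty$ constant rank $m$ at $\bu$ for $\bv$.
\end{thm}

\begin{proof}
Lemma \ref{minty} provides a Minty map $P=\nabla\varphi$ with $\varphi$ convex. By Lemma \ref{translate}, on some ball $B_{4\rho}$ the derivative $\nabla P$ has rank $m$ almost everywhere and $1/\sigma\in L^p$. If $m=0$, then $P$ vanishes on that ball and $M=\{\bu\}$ satisfies (a).

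If $m\ge1$, then $P$ has flat fibers by Lemma \ref{growth}. When $\alpha>0$, that lemma and (\ref{angles}) also give (\ref{slice}). Theorem \ref{representation} therefore represents $\partial f$ as $F+N_M$ around $(\bu,\bv)$, where $M$ is $C^{1,\alpha}$ and $F$ is continuous, and $\alpha$-H\"older if $\alpha>0$. In particular $M$ is identifiable. By Lemma \ref{restrict}, the restriction $f|_M$ is $C^{1,\alpha}$. Thus (a) holds, and Proposition \ref{equiv} gives (b) and (c).

The converse follows from (c) and Proposition \ref{consistent}.
\end{proof}

Rank one needs no integrability at all: a convex function whose proximal mapping has rank one almost everywhere near $\bu+\bv$ is partly smooth along an identifiable $C^1$ curve.

We turn to smooth graphs and arbitrary closed functions. The proof adapts the classical description of constant-rank Lagrangian manifolds by conormal bundles \cite[Section 21.2]{Hormander}. The extra derivative comes from the normal spaces, as in \cite{PolyRaby}. The implication (ii) $\Rightarrow$ (i) is known \cite{LL,LW}.

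\begin{thm}[Smooth graphs]\label{smooth}
For any closed function $f$, subgradient $\bv\in\partial f(\bu)$, set $M\subset\U$, and order $1\le k\le\infty$, the following properties are equivalent.
\begin{enumerate}
\item[{\rm(i)}] The mapping $\partial f$ is $C^k$ partly smooth at $\bu$ for $\bv$, with dimension at most $n$ and active manifold $M$.
\item[{\rm(ii)}] The set $M$ is a $C^{k+1}$ manifold around $\bu$, and $\gph\partial f=\gph(\nabla h+N_M)$ around $(\bu,\bv)$ for some function $h$ that is $C^{k+1}$ near $\bu$.
\end{enumerate}
If $\bv\in\hat\partial f(\bu)$, they are also equivalent to each of the following.
\begin{enumerate}
\item[{\rm(iii)}] Around $\bu$, the set $M$ is a $C^{k+1}$ manifold and $f|_M$ is $C^{k+1}$, and $M$ is identifiable for $\partial f$ at $\bu$ for $\bv$.
\item[{\rm(iv)}] At $\bu$ for $\bv$, the function $f$ is subdifferentially continuous and $C^{k+1}$ partly smooth with respect to $M$, and $\bv\in\ri\hat\partial f(\bu)$.
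\end{enumerate}
\end{thm}

\begin{proof}
For regular $\bv$, Proposition \ref{equiv} shows that (ii), (iii) and (iv) are equivalent. Lemma \ref{bundlelem} gives (ii) $\Rightarrow$ (i), since $\proj\Gamma(x,q)=H(x)$. So assume (i), and let $G$ be a small open neighborhood of $(\bu,\bv)$ in the graph.

We first show that $G$ has dimension $n$, and that each of its tangent planes $L$ satisfies
\begin{equation}\label{lagrangian}
\ip{a}{b'}=\ip{a'}{b}\quad\mbox{for all }(a,b),(a',b')\in L.
\end{equation}
The pairs $(u,v)$ in which $v$ is a proximal subgradient at $u$ are dense in $G$ \cite[Corollary 8.47]{RW}. Consider one such pair and, for this step only, normalize it to $(0,0)$ with $f(0)=0$. For large $r$, the function $g=f+\frac r2|\cdot|^2$ satisfies $g(u)\ge|u|^2$ on some ball $|u|\le\delta$. Define $\varphi$ by (\ref{conj}), and let $P(z)$ be any maximizer. Then $P(z)\in\partial\varphi(z)$, and $|P(z)|^2\le g(P(z))\le\ip z{P(z)}$, so $|P(z)|\le|z|$. Hence $(P(z),z-rP(z))\in G$ for all small $z$.

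Alexandrov's theorem \cite[Theorems 13.2 and 13.51]{RW} states that, at almost every point, the subdifferential of a finite convex function is single-valued and differentiable, with symmetric derivative. At such a point $z$ the selection $P$ has a symmetric derivative $A$. If $z$ is small, the corresponding tangent plane to $G$ contains the $n$-dimensional space $\{(Aw,w-rAw):w\in\U\}$. By the dimension bound it equals this space, which satisfies (\ref{lagrangian}). Thus (\ref{lagrangian}) holds on a dense subset of $G$, and by continuity everywhere.

Let $m=\dim M$. By the constant rank theorem (compare \cite[Theorem 4.1]{LL}), the graph has $C^k$ coordinates of the form
\[
(x,y)\mapsto\big(H(x),V(x,y)\big)
\]
around $(\bu,\bv)$. Here $x$ and $y$ range over small balls about zero in $E$ and $\R^{n-m}$, the map $H$ describes $M$ as in (\ref{chart}) with $\theta$ of class $C^k$, and $\nabla_yV(0,0)$ is injective. Applying (\ref{lagrangian}) to the tangent vectors $(\nabla H\xi,\nabla_xV\xi)$ and $(0,\nabla_yV\eta)$ shows that $\nabla_yV(x,y)$ maps into $N_M(H(x))$. Integrating in $y$, we find
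\begin{equation}\label{vertical}
b(x,y):=V(x,y)-V(x,0)\in N_M(H(x)).
\end{equation}
Choose small multiples $y_1,\ldots,y_{n-m}$ of the coordinate vectors so that the vectors $b(0,y_i)$ are linearly independent. Since $\Pi_{E^\perp}$ is injective on each normal space, the vectors $q_i(x)=\Pi_{E^\perp}b(x,y_i)$ form a basis of $E^\perp$ for small $x$. They satisfy
\[
\nabla\theta(x)^*q_i(x)=-\Pi_Eb(x,y_i)\qquad(i=1,\ldots,n-m).
\]
This is a nonsingular linear system for $\nabla\theta(x)$ with $C^k$ data. Hence $\nabla\theta$ is $C^k$, and $M$ is $C^{k+1}$.

The vector field $a(x)=\nabla H(x)^*V(x,0)$ on $E$ is now $C^k$, and
\[
\ip{\nabla a(x)\xi}{\xi'}=\ip{\nabla^2H(x)[\xi,\xi']}{V(x,0)}+\ip{\nabla H(x)\xi'}{\nabla_xV(x,0)\xi}.
\]
By (\ref{lagrangian}) this expression is symmetric in $\xi$ and $\xi'$. The Poincar\'e lemma therefore gives a $C^{k+1}$ function $h$ near $\bu$ with $\nabla(h\circ H)=a$, or in other words $V(x,0)\in\nabla h(H(x))+N_M(H(x))$. Together with (\ref{vertical}), this shows $\gph\partial f\subset\gph(\nabla h+N_M)$ around $(\bu,\bv)$. Both sides are $n$-dimensional manifolds, so (ii) follows.
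\end{proof}

The dimension bound in (i) is automatic for prox-regular, subdifferentially continuous functions, by Lemma \ref{minty}, and for semi-algebraic functions, whose subdifferential graphs have dimension $n$ \cite{DLsmall}. It is also automatic for sets, so the corresponding result of Lewis and Liang \cite[Theorem 5.3]{LL} needs no manifold in advance.

\begin{cor}[Sets]
Consider a closed set $Q\subset\U$ and a regular normal $\bv$ to $Q$ at $\bu$. If $N_Q$ is $C^k$ partly smooth at $\bu$ for $\bv$, then its active manifold $M$ is $C^{k+1}$, the set $Q$ is prox-regular at $\bu$ for $\bv$, and $\gph N_Q=\gph N_M$ around $(\bu,\bv)$.
\end{cor}

\begin{proof}
The active manifold is an identifiable $C^1$ manifold in $Q$. The argument for (\ref{contained}), applied to the indicator function of $Q$ with $h=0$, shows $\gph N_Q\subset\gph N_M$ around $(\bu,\bv)$. The right side is a topological manifold of dimension $n$, so the left side has dimension at most $n$. Theorem \ref{smooth} now applies. In particular the dimension is exactly $n$, so the inclusion is locally an equality.
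\end{proof}

\section{Identifiability for saddlepoint operators}
In Section \ref{reps}, only Lemma \ref{growth} used a potential. When the slopes are bounded we can do without one.

\begin{thm}[Monotone operators]\label{monotone}
A maximal monotone operator $\Phi\colon\U\tto\U$ has $L^\infty$ constant rank $m$ at $\bu$ for $\bv\in\Phi(\bu)$ if and only if
\[
\gph\Phi=\gph(F+N_M)\quad\mbox{around }(\bu,\bv)
\]
for some $m$-dimensional $C^{1,1}$ manifold $M$ around $\bu$ and Lipschitz map $F\colon M\to\U$.
\end{thm}

\begin{proof}
Proposition \ref{consistent} shows that the representation is sufficient. For necessity, use the Minty map (\ref{resolvent}). If $m=0$, then $P$ vanishes near zero and we take $M=\{\bu\}$. Otherwise, almost everywhere on some ball $B_{4\rho}$, the derivative $\nabla P$ has rank $m$ and $\sigma\ge c>0$. At such a point $w$, the null space of $\nabla P(w)$ contains the subspace $N(w)$ of Lemma \ref{flats}, and so equals it. Differentiating (\ref{firm}) gives
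\begin{equation}\label{coercive}
\ip{\nabla P(w)e}{e}\ge|\nabla P(w)e|^2\ge c^2\dist(e,N(w))^2\qquad(e\in\U).
\end{equation}

Suppose that $z,z'\in B_\rho$ satisfy $P(z')=P(z)$ and $z'-z\notin N(z)$. The fiber of $P$ through $z$ is a translate of a value of $\Phi$, and hence convex. It therefore contains an $(n-m+1)$-dimensional cube $K\subset B_{2\rho}$ parallel to the space $S=N(z)+\R(z'-z)$. Since $S$ meets $N(w)^\perp$ nontrivially, (\ref{coercive}) shows that the trace of $\Pi_S\nabla P(w)|_S$ is at least $c^2$ for almost every $w$. For almost every small $a\in\U$, the mean of this trace over $a+K$ is thus at least $c^2$. But $|P-P(z)|\le|a|$ on $a+K$, so by the divergence theorem that mean is $O(|a|)$. This contradiction shows that $P$ has flat fibers.

Now take $z,z'\in E\cap B_\delta$. We integrate (\ref{coercive}), with $e=z'-z$, along almost every small translate of the segment $[z,z']$, and then let the translation tend to zero. Using (\ref{angles}), we obtain
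\[
\ip{P(z')-P(z)}{z'-z}\ge\tfrac9{16}c^2|z'-z|^2.
\]
Theorem \ref{representation} applies with $\alpha=1$.
\end{proof}

The saddlepoint operator $\Phi$ of a closed proper convex-concave function is maximal monotone \cite{Rock70}. Suppose it has $L^\infty$ constant rank $m$ at a saddlepoint $\bu$ for the value zero. By Theorem \ref{monotone}, there is a single $m$-dimensional $C^{1,1}$ manifold that eventually contains every sequence $u_j\to\bu$ with $\dist(0,\Phi(u_j))\to0$. This is the identification property obtained for primal-dual splitting in \cite[Section 6]{LL}. Here the coupling need not be bilinear, and no $C^2$ manifolds need be supplied.

\section{Examples: sharpness of the hypotheses}
The first two examples show that Theorem \ref{main} is sharp even for convex functions. In each, $f$ is the conjugate of a closed convex function $\varphi$ of $(x,t)\in\R^{m-1}\times\R$ whose gradient is Lipschitz near zero, and $\bu=\bv=0$. The graph of $\partial f$ is locally $\{(\nabla\varphi(v),v)\}$. Wherever the Hessian is invertible, the tangent plane has rank $m$ and slope $\|\nabla^2\varphi(v)^{-1}\|$. Adding to $f$ the $\ell_1$-norm of $n-m$ further variables gives examples in every dimension $n\ge m$.

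\begin{exa}[The threshold]
For $m\ge2$, let $\varphi(x,t)=(1+t^2)|x|^2$ when $|t|\le\frac12$, and $+\infty$ otherwise. The Hessian has leading block $2(1+t^2)I$, with Schur complement
\[
\frac{2(1-3t^2)}{1+t^2}|x|^2.
\]
Thus $\varphi$ is convex. Near the origin, for $x\ne0$, the rank is $m$ and the slope is comparable to $|x|^{-2}$. Hence $\partial f$ has $L^p$ constant rank $m$ for every $p<(m-1)/2$, and its graph is even real-analytic around the origin.

Nevertheless, property (c) of Proposition \ref{equiv} fails for every $C^1$ manifold. The map $\nabla\varphi$ is locally open where $x\ne0$, so an identifiable manifold must have dimension $m$. Property (c) would then make $\partial f$ locally single-valued, whereas $\partial f(0)$ contains the segment $\{0\}\times[-\frac12,\frac12]$.
\end{exa}

\begin{exa}[The exponent]
Let $m\ge1$ and $(m-1)/2\le p<\infty$. Define $\alpha$ by (\ref{alpha}), and take any $\alpha'\in(\alpha,1]$. Choose $\beta>2$ with $\alpha<1/(\beta-1)<\alpha'$, and set
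\[
\omega(x,t)=|x|^2+|t|^\beta,\qquad\varphi=\omega+\epsilon\,t^2\omega^{1-2/\beta}.
\]
These functions are $C^2$ away from the origin. On the compact set $\{\omega=1\}$, the Hessian of $\omega$ is positive semidefinite, and is degenerate only when $t=0$, in the $t$-direction. At those points, the second derivative of $t^2\omega^{1-2/\beta}$ in that direction is $2$. By compactness, $\nabla^2\varphi$ is positive definite on $\{\omega=1\}$ for small $\epsilon>0$. The scaling relation $\varphi(s^{1/2}x,s^{1/\beta}t)=s\varphi(x,t)$ then shows that $\varphi$ is $C^1$, and that away from the origin $\nabla^2\varphi$ lies between two positive multiples of $\mbox{diag}(I,\omega^{1-2/\beta})$.

Thus $\varphi$ is strictly convex with locally Lipschitz gradient, and near the origin the slope is comparable to $\omega^{-(1-2/\beta)}$. The set $\{\omega\le s\}$ has volume proportional to $s^{(m-1)/2+1/\beta}$, so the slope lies in $L^p$ provided that
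\[
p\Big(1-\frac2\beta\Big)<\frac{m-1}2+\frac1\beta.
\]
This inequality is equivalent to $\alpha(\beta-1)<1$, and therefore holds. Since $\nabla\varphi$ is an open map, every identifiable set is a neighborhood of zero. However, $\varphi(x,t)\ge\varphi(0,t)=(1+\epsilon)|t|^\beta$, so $f(0,s)$ is a positive multiple of $|s|^{1+1/(\beta-1)}$. Hence property (a) fails in the class $C^{1,\alpha'}$.
\end{exa}

The last two examples concern Theorem \ref{smooth}.

\begin{exa}[The dimension bound]
We use a classical construction of a function with a large subdifferential. Take a measurable set $A\subset\R$ such that both $A$ and its complement have positive measure in every interval. Let $f$ be an indefinite integral of the function equal to $1$ on $A$ and $-1$ elsewhere. Every interval contains points $a<b$ with $f'(a)=-1$ and $f'(b)=1$. For $|v|<1$, the minimum of $f(u)-vu$ over $[a,b]$ is attained in the interior, at a point where $v$ is a regular subgradient. Hence $\gph\partial f=\R\times[-1,1]$. At any $\bu$ with $0\in\hat\partial f(\bu)$, the mapping $\partial f$ is therefore $C^\infty$ partly smooth for zero, with dimension two and active manifold $\R$. Yet $f$ is not $C^1$ on any interval.
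\end{exa}

\begin{exa}[Regularity of the subgradient]
On $\R^2$, consider
\[
f(x,y)=\min\{|y|,\,x^2+2y\},\qquad M=\R\times\{0\}.
\]
A regular subgradient of $f$ is a regular subgradient of each function attaining the minimum. Those of norm less than one thus occur exactly at the points $(x,0)$ with $x\ne0$, where they are the vectors $(0,t)$ with $|t|<1$. Taking limits shows $\gph\partial f=\gph N_M$ around $(\bu,\bv)=(0,0)$. Properties (i), (ii) and (iii) of Theorem \ref{smooth} all hold there. But $\hat\partial f(\bu)$ is empty, so (iv) fails.
\end{exa}

\end{document}
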